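\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\bY}{\mathbb{Y}}
\newcommand{\nats}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}

\title{Universal Multiclass Transductive Online Learning without Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In universal transductive online classification, the learner sees an infinite sequence of instances in advance, and its mistake bound may depend on the data sequence. Hanneke and Wang showed that the optimal number of mistakes is bounded, logarithmic, or not sublinear, and that two kinds of infinite indifferent trees determine which case holds. We give a short, self-contained proof of this trichotomy for arbitrary label spaces. It replaces their two Gale--Stewart games by one observation: a learner can wait until the labels it has seen make the remaining problem learnable, and then switch. Both lower bounds come from one deterministic adversary. The same lemmas give the agnostic characterization for countable label spaces.
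\end{abstract}

\section{Introduction}

An online learner \citep{littlestone} predicts the labels of instances one at a time, and sees each label after predicting it. If the instances are announced beforehand, only the labels are uncertain. \citet{hw26} determined the possible mistake rates in this situation when the bound may depend on the sequence and the number of labels may be infinite. This paper gives a simpler proof of their theorem.

\textbf{Transductive Online Learning.} The model is due to \citet{bkm}. For bounds that are uniform over sequences, \citet{hms} proved that the rate is constant, logarithmic or linear when there are finitely many labels. \citet{hrss} removed the finiteness assumption using the Level-Constrained Littlestone (LCL) dimension. \citet{hs26} obtained a similar trichotomy when the adversary orders the announced instances adaptively.

\textbf{Universal Learning.} \citet{bhmvy} characterized distribution-dependent and sequence-dependent rates by infinite trees, and obtained their learners from winning strategies in Gale--Stewart games. Indifferent trees were introduced by \citet{bhmst}, and \citet{hw24} used them for binary online learning with a known instance process.

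\textbf{Multiclass Learning.} With infinitely many labels, a class can have an infinite tree without having an indifferent one. \citet{hw26} showed that the indifferent trees govern the rates. Using Littlestone trees and their Level-Constrained-Littlestone-Littlestone (LCLL) trees, they proved the following for a concept class $\cH$.
\begin{itemize}
\item With no infinite indifferent Littlestone tree, finitely many mistakes suffice.
\item With such a tree but no infinite indifferent LCLL tree, the optimal rate is $\log T$.
\item With an infinite indifferent LCLL tree, no sublinear rate is achievable.
\end{itemize}
For each upper bound they design a game whose moves list labelings of whole intervals of time. They invoke determinacy, simulate the winning strategy on the data until it stabilizes, and learn a partial concept class defined by that strategy. Theirs is the only earlier proof we know.

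Our argument is as follows. Fix the instances and a target rate. Call a string of labels \emph{easy} if some learner attains the rate on all its realizable continuations. A sequence with an easy prefix is harmless, since we can wait for that prefix and switch learners. Let $V$ consist of the other realizable sequences. If the members of $V$ extending some string formed a non-empty learnable set, that string would itself be easy. So $V$ remains unlearnable after each of its prefixes, which forces it to shatter further rounds. Unless $V$ is empty, choosing these rounds in breadth-first order produces an indifferent tree. The argument covers both rates, and it needs no games, determinacy, ordinals or partial concept classes.

This step is modeled on the proof of the Cantor--Bendixson theorem by condensation points \citep[Section~6]{kechris}, with ``learnable'' in place of ``countable''. Derived sets have been used in inductive inference by \citet{apsitis} and \citet{luo}. The other ingredients adapt earlier work, and we prove them in full. Lemma~\ref{lem:halving} combines the weighted count of shattered sets of \citet{ahhm} with the multiclass shattering of \citet{hrss}, and \citet{hw26} use the same weights. The breadth-first tree construction and the hard instance sequences also follow \citet{hw26}, although we choose the hard labels directly and so avoid their random walks and Fatou's lemma.

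\textbf{Organization of the paper.} Section~\ref{sec:pre} gives the definitions and theorems, and Section~\ref{sec:ex} gives two examples. The entire proof of the trichotomy is in Section~\ref{sec:real}. Section~\ref{sec:ag} derives the agnostic theorem.

\section{Preliminaries and Main Results}\label{sec:pre}

\textbf{Model Setting.} Let $\cX$ and $\cY$ be non-empty sets, let $\cH\subseteq\cY^{\cX}$ be non-empty, and let $\nats=\{1,2,\dots\}$. The learner is given $\bX=(X_t)_{t\in\nats}$. In round $t$ it makes a possibly randomized prediction $\hat Y_t$, whose distribution depends only on $\bX$ and $Y_{<t}$, and then it sees $Y_t$. As in the proofs of \citet{hw26}, $\bX$ is a deterministic parameter, and a learner may be chosen separately for each $\bX$ (see Example~\ref{ex:borel}).

\begin{definition}
The pair $(\bX,\bY)$ is \emph{realizable} if for every $n$ some $h\in\cH$ satisfies $h(X_t)=Y_t$ for all $t\le n$. We write $R_{\bX}$ for the set of all such $\bY\in\cY^{\nats}$. The \emph{number of mistakes} of a learner on $(\bX,\bY)$ is $M(T)=\sum_{t\le T}\P(\hat Y_t\ne Y_t)$. Its \emph{regret} against $\bY^*\in R_{\bX}$ is $M(T)-|\{t\le T:Y^*_t\ne Y_t\}|$.
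\end{definition}

Constants in asymptotic notation may depend on the sequences. The \emph{optimal rate is $\Theta(\log T)$} if some learner has $M(T)=O(\log T)$ on every realizable pair, and every learner has $M(T)=\Omega(\log T)$ on some realizable pair.

\begin{definition}[LCL tree]
An \emph{LCL tree} on a tuple $(x^1,\dots,x^m)$ is a complete binary tree of depth $m$ in which the two edges leaving each internal node carry distinct labels from $\cY$. A function \emph{follows} a root-to-leaf path if, for each $i$, its value at $x^i$ is the $i$-th label on the path.
\end{definition}

We define the two infinite trees of \citet{hw26} together. Write $u\preceq w$ if the node $w$ equals $u$ or is a descendant of $u$, and abbreviate breadth-first search by BFS.

\begin{definition}[Indifferent tree]
Let $b:\{0,1,\dots\}\to\nats$. A \emph{$b$-tree} for $\cH$ is an infinite rooted tree in which each node $u$ of depth $k$ carries a \emph{block} $x_u\in\cX^{b(k)}$, an LCL tree on $x_u$, and a concept $h_u\in\cH$. The node has one child for each of the $2^{b(k)}$ paths of its LCL tree. We require consistency:
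\begin{itemize}
\item[(C)] if $c$ is a child of $u$ and $c\preceq w$, then $h_w$ follows the path of $c$ on $x_u$.
\end{itemize}
The tree is \emph{indifferent} if also:
\begin{itemize}
\item[(I)] if $v$ precedes $u$ in BFS order and $u\preceq w$, then $h_w$ and $h_u$ agree on $x_v$.
\end{itemize}
An \emph{infinite Littlestone tree} is a $b$-tree with $b(k)=1$, and an \emph{infinite LCLL tree} is a $b$-tree with $b(k)=k+1$.
\end{definition}

For $V\subseteq\cY^{\nats}$ and a finite string $s$ of labels, let $V[s]$ be the set of members of $V$ that begin with $s$. We regard label sequences as functions on $\nats$.

\begin{definition}[Shattering, after \citealp{hrss}]
The set $V$ \emph{shatters} $\{t_1<\dots<t_m\}\subseteq\nats$ if there is an LCL tree on $(t_1,\dots,t_m)$ in which every path is followed by a member of $V$. Let $\dim V$ be the supremum of the sizes of shattered sets, with $\dim\emptyset=0$.
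\end{definition}

Truncating the tree shows that $V$ shatters a set of every finite size from $1$ to $\dim V$. We can now state the two main results of \citet{hw26}.

\begin{theorem}\label{thm:real}
For every label space $\cY$ and every class $\cH$, the following hold.
\begin{enumerate}
\item Some learner has $M(T)=O(1)$ on every realizable pair if and only if $\cH$ has no infinite indifferent Littlestone tree.
\item The optimal rate is $\Theta(\log T)$ if and only if $\cH$ has an infinite indifferent Littlestone tree and no infinite indifferent LCLL tree.
\item If $\cH$ has an infinite indifferent LCLL tree, then every learner has $\limsup_T M(T)/T\ge 1/2$ on some realizable pair.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:ag}
Let $\cY$ be countable. Some learner has regret at most $o(T)$ for all $\bX$, all $\bY\in\cY^{\nats}$ and all $\bY^*\in R_{\bX}$ if and only if $\cH$ has no infinite indifferent LCLL tree. In that case regret at most $O(\sqrt T\log T)$ is achievable.
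\end{theorem}

\section{Examples}\label{sec:ex}

The proofs do not depend on this section. The first example shows why we study arbitrary subsets of $R_{\bX}$.

\begin{example}[Waiting for finite dimension is not enough]
Let $X_t=t$, and let $\cH$ consist of the zero function and the indicators of the non-empty sets $F\subseteq\nats$ with $|F|\le\min F$. For every $m>n$, the set $R_{\bX}[0^n]$ shatters $\{m,\dots,2m-1\}$. So along the zero sequence the dimension never becomes finite. However, a first $1$ in round $m$ leaves dimension less than $m$. Once the sequences containing a $1$ are set aside, a single sequence remains.
\end{example}

The second example concerns the model. \citet{hw26} call learners measurable, but fix no $\sigma$-algebra on deterministic instance sequences. Their theorem cannot be read as asserting Borel dependence on $\bX$ for every class of Borel concepts.

\begin{example}[Dependence on $\bX$]\label{ex:borel}
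Let $\cX=\mathbb{R}\times\nats$ and $\cY=\{0,1\}$. There are continuum many Borel learners, so list them as $(\cA_r)_{r\in\mathbb{R}}$. Let $h_r$ vanish outside $\{r\}\times\nats$. On the sequence $X_t=(r,t)$, let it successively take a label that $\cA_r$ predicts with probability at most $1/2$. The $h_r$ are Borel and have disjoint supports, so they have no infinite Littlestone tree. Yet $\cA_r$ has $M(T)\ge T/2$ on a realizable pair.
\end{example}

\section{Realizable Setting}\label{sec:real}

We prove the four bounds that make up Theorem~\ref{thm:real}.

\subsection{No Sublinear Mistake Bound}

\begin{lemma}\label{lem:linear}
If $\cH$ has an infinite indifferent LCLL tree, then there is an $\bX$ for which every learner has $\limsup_T M(T)/T\ge1/2$ on some $\bY\in R_{\bX}$.
\end{lemma}

The following adversary gives both this bound and the logarithmic lower bound.

\begin{lemma}\label{lem:adversary}
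In an indifferent $b$-tree, let $v_1,v_2,\dots$ be a list of nodes, strictly increasing in BFS order, such that every node has a listed node at or below it. Let $\bX$ be the concatenation of their blocks. For every learner there are $\bY\in R_{\bX}$ and listed nodes $u_0=v_1,u_1,u_2,\dots$ such that
\begin{enumerate}
\item each $u_{i+1}$ is the first listed node at or below some child of $u_i$;
\item the learner errs with probability at least $1/2$ in every round of the block of every $u_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that the labels before the block of $u_i$ are fixed and agree with $h_{u_i}$. This is vacuous for $i=0$. During that block, walk down the LCL tree of $u_i$. Each round offers two distinct labels, and we choose one that the learner, on the labels fixed so far, predicts with probability at most $1/2$. The resulting path determines a child of $u_i$. Let $u_{i+1}$ be the first listed node at or below that child.

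The concept $h_{u_{i+1}}$ agrees with the labels in the block of $u_i$ by (C), and with all earlier labels by (I). Use it to label the remaining rounds before the block of $u_{i+1}$, and repeat. Every prefix of the resulting $\bY$ agrees with some $h_{u_i}$, so $\bY\in R_{\bX}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Enumerate the nodes of the tree. Choose $v_j$ below the $j$-th node, so deep that its block is more than $j$ times as long as the blocks of $v_1,\dots,v_{j-1}$ together. The depths increase, so Lemma~\ref{lem:adversary} applies. If $v_j$ is one of the $u_i$ and its block ends in round $T$, then $M(T)\ge\frac12\cdot\frac{j}{j+1}\,T$. This happens for infinitely many $j$.
\end{proof}

\subsection{Logarithmic Mistake Bound}

\begin{lemma}\label{lem:log}
If $\cH$ has no infinite indifferent LCLL tree, then some deterministic learner has $M(T)=O(\log T)$ on every realizable pair.
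\end{lemma}

Fix $\bX$ and write $R=R_{\bX}$. Fix also a rate $r(T)$, either $1$ or $\log T$. Call a set of label sequences \emph{learnable} if a single deterministic learner makes $O(r(T))$ mistakes on each of its members. The next lemma replaces the games.

\begin{lemma}[Switching]\label{lem:switch}
Suppose that for every non-empty $V\subseteq R$ there is a string $s$ such that $V[s]$ is non-empty and learnable. Then $R$ is learnable.
\end{lemma}

\begin{proof}
Call a string $s$ \emph{easy} if $R[s]$ is learnable, and in that case fix a learner $\cA_s$ for $R[s]$. Let $V$ be the set of members of $R$ with no easy prefix.

Given a learner $\cB$, let $\cB^+$ follow $\cB$ until the observed labels first form an easy string $s$, and follow $\cA_s$, run on the full history, from then on. On each member of $R\setminus V$ it switches at some $s$, and makes at most $|s|+O(r(T))=O(r(T))$ mistakes. On $V$ it behaves exactly as $\cB$ does.

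If $V\ne\emptyset$, choose $s$ and $\cB$ such that $V[s]$ is non-empty and $\cB$ learns it. Then $\cB^+$ learns $V[s]\cup(R\setminus V)$, which contains $R[s]$. Thus $s$ is easy, contradicting $V[s]\ne\emptyset$. Hence $V=\emptyset$, and $\cB^+$ learns $R$ for any $\cB$.
\end{proof}

The absence of a tree supplies the string $s$.

\begin{lemma}\label{lem:local}
If $\cH$ has no indifferent $b$-tree, then for every non-empty $V\subseteq R$ there are a string $s$ and an integer $k\ge0$ with $V[s]\ne\emptyset$ and $\dim V[s]<b(k)$.
\end{lemma}

\begin{proof}
Suppose instead that every non-empty $V[s]$ shatters a set of size $b(k)$, for every $k$. We build a tree in BFS order, attaching to each node $u$ a sequence $y^u\in V$ and a set of rounds $S_u$. The sequence at the root is arbitrary.

When we reach a node $u$ of depth $k$, let $n_u$ be the largest round in the sets chosen so far, with $n_u=0$ at the root. Choose $h_u\in\cH$ with $h_u(X_t)=y^u_t$ for all $t\le n_u$. Choose a set $S_u$ of size $b(k)$ shattered by $V[y^u_{\le n_u}]$. Give $u$ the block $(X_t)_{t\in S_u}$ and the LCL tree witnessing this shattering. For each child $c$, choose $y^c\in V[y^u_{\le n_u}]$ following the path of $c$.

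The numbers $n_u$ never decrease, and each child copies the sequence of its parent $u$ through round $n_u$. Therefore
\[
h_w(X_t)=y^u_t\qquad\text{whenever } u\preceq w \text{ and } t\le n_u .
\]
If $v$ precedes $u$, then $\max S_v\le n_u$, so this identity gives (I). Taking $v$ to be the parent of $u$ gives (C). We have built an indifferent $b$-tree, a contradiction.
\end{proof}

It remains to learn a set $V\ne\emptyset$ with $\dim V=d<\infty$. For $W\subseteq V$, define
\[
w_t(W)=\sum_S(\max S)^{-(d+1)},
\]
where $S$ ranges over the non-empty subsets of $\{t,t+1,\dots\}$ shattered by $W$. The \emph{halving rule} keeps a set $W$, initially $V$. In round $t$, write $W_a=\{z\in W:z_t=a\}$. The rule predicts a label $a$ with $w_{t+1}(W_a)>w_t(W)/2$ if there is one. Otherwise it predicts a label with $W_a\neq\emptyset$, or a default label if $W=\emptyset$. Choices are made in a fixed way. An \emph{update} replaces $W$ by $W_{Y_t}$.

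\begin{lemma}[Halving]\label{lem:halving}
Let $y\in V$, and suppose that updates occur only in rounds with $\hat Y_t\ne Y_t=y_t$. Then at most $2+(d+1)\log_2T$ updates occur in the first $T$ rounds. In particular, updating at every mistake gives $O(\log T)$ mistakes on every member of $V$.
\end{lemma}

\begin{proof}
At most $n^{d-1}$ shattered sets have maximum $n$, so $w_1(V)\le\sum_n n^{-2}<2$. For distinct labels $a,a'$ in round $t$,
\[
w_{t+1}(W_a)+w_{t+1}(W_{a'})\le w_t(W).
\]
Indeed, a set $S$ counted on the left is shattered by $W$. If it is counted twice, then $W$ also shatters $\{t\}\cup S$, which has the same maximum. So at most one label $a$ has $w_{t+1}(W_a)>w_t(W)/2$, and such a label is the prediction. Hence each update at least halves the weight, and other rounds do not increase it.

Suppose that the $m$-th update occurs in round $t$. Just before it, $W$ contains $y$ and also a sequence with label $\hat Y_t\ne y_t$ in round $t$. Thus $W$ shatters $\{t\}$, and $t^{-(d+1)}\le w_t(W)<2^{2-m}$. Taking logarithms gives the bound.
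\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:log}]
By Lemma~\ref{lem:local}, every non-empty $V\subseteq R$ has a non-empty $V[s]$ of finite dimension. By Lemma~\ref{lem:halving}, this $V[s]$ is learnable at rate $\log T$. Apply Lemma~\ref{lem:switch}.
\end{proof}

\begin{lemma}\label{lem:loglower}
If $\cH$ has an infinite indifferent Littlestone tree, then there is an $\bX$ for which every learner has $M(T)\ge\frac12\lfloor\log_2(T+1)\rfloor$ for all $T$ on some $\bY\in R_{\bX}$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:adversary} to the list of all nodes. Then $u_i$ has depth $i$, so its instance appears by round $2^{i+1}-1$.
\end{proof}

\subsection{Constant Mistake Bound}

\begin{lemma}\label{lem:const}
If $\cH$ has no infinite indifferent Littlestone tree, then some deterministic learner has $M(T)=O(1)$ on every realizable pair.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:local} with $b(k)=1$, every non-empty $V\subseteq R$ has a non-empty $V[s]$ of dimension $0$. Two sequences that differ in round $t$ shatter $\{t\}$, so $V[s]$ is a single sequence and can be predicted without error. Apply Lemma~\ref{lem:switch} with $r(T)=1$.
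\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Part 1 is Lemmas~\ref{lem:const} and~\ref{lem:loglower}, and part 3 is Lemma~\ref{lem:linear}. In part 2, the condition on the trees gives the rate $\Theta(\log T)$ by Lemmas~\ref{lem:log} and~\ref{lem:loglower}. If the condition fails, then Lemma~\ref{lem:const} or Lemma~\ref{lem:linear} excludes that rate.
\end{proof}

\section{Agnostic Setting}\label{sec:ag}

Necessity in Theorem~\ref{thm:ag} is Lemma~\ref{lem:linear} with $\bY^*=\bY$. For sufficiency, assume that $\cY$ is countable and that $\cH$ has no infinite indifferent LCLL tree. Fix $\bX$ and write $R=R_{\bX}$. Repeating the argument of Lemma~\ref{lem:switch} gives a decomposition of the kind that \citet{lu} used for non-uniform online learning.

\begin{lemma}\label{lem:cover}
The set $R$ is a countable union of non-empty sets $V_1,V_2,\dots$ of finite dimension.
\end{lemma}

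\begin{proof}
Call a set \emph{small} if it is a countable union of sets of finite dimension. Let $V$ consist of the members of $R$ that have no prefix $s$ with $R[s]$ small. There are countably many strings, so $R\setminus V$ is small. If $V\ne\emptyset$, Lemma~\ref{lem:local} gives a non-empty $V[s]$ of finite dimension. Then $R[s]\subseteq V[s]\cup(R\setminus V)$ is small, contradicting $V[s]\ne\emptyset$.
\end{proof}

We finish with the usual reduction to experts \citep{bps,hmrst}, which \citet{hw26} also use. Given a prior $\pi$ on countably many experts and $\eta>0$, \emph{exponential weights} follows expert $e$ with probability proportional to $\pi(e)\exp(-\eta L_e)$, where $L_e$ counts the mistakes of $e$ so far. Over $n$ rounds, its expected number of mistakes exceeds that of any expert $e$ by at most
\begin{equation}\label{eq:hedge}
\eta^{-1}\ln(1/\pi(e))+\eta n/8
\end{equation}
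\citep[see][Chapter~2]{cbl}. Indeed, $\ln\sum_{e'}\pi(e')\exp(-\eta L_{e'})$ starts at $0$ and ends at or above $\ln\pi(e)-\eta L_e$. By Hoeffding's lemma, it increases by at most $\eta^2/8-\eta p$ in a round with error probability $p$.

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:ag}]
For $i\in\nats$ and finite $J\subseteq\nats$, expert $(i,J)$ runs the halving rule for $V_i$ and updates exactly in the rounds of $J$. Let $\pi(i,J)$ be proportional to $2^{-i}\prod_{t\in J}t^{-2}$. These weights have the finite sum $\prod_{t\ge1}(1+t^{-2})$. In each epoch $2^{j-1}\le t<2^j$, the learner runs exponential weights with $\eta=j2^{-j/2}$, resetting the counts $L_e$ to zero while the experts keep their states.

Fix $\bY$ and $\bY^*\in V_i$. Consider the run of the halving rule for $V_i$ that updates exactly when its prediction differs from $Y_t$ and $Y_t=Y^*_t$. Let $J_j$ be its set of update rounds before $2^j$. Lemma~\ref{lem:halving} gives $|J_j|=O(j)$, and hence $\ln(1/\pi(i,J_j))=O(j^2)$.

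Expert $(i,J_j)$ reproduces this run through epoch $j$, so outside $J_j$ it errs in that epoch only when $Y_t\ne Y_t^*$. By \eqref{eq:hedge}, the regret against $\bY^*$ on any initial part of epoch $j$ is therefore at most $O(j2^{j/2})$. Summing over $j\le1+\log_2T$ gives $O(\sqrt T\log T)$.
\end{proof}

\section{Conclusion and Future Directions}

Both upper bounds in the trichotomy follow from one fact: when the relevant tree is absent, every non-empty set of realizable sequences becomes simple after some prefix. Switching turns this fact into a learner, which is nonconstructive, as is the one obtained from determinacy. We have not revisited the $\sqrt T$ regret lower bound of \citet{hw26} or their extension to stochastic instance processes. Two questions seem natural.
\begin{itemize}
\item Lemma~\ref{lem:switch} uses only that the losses are bounded and that the labels are revealed. Does it lead to a characterization for transductive regression, and is there a substitute under bandit feedback?
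\item Which regularity assumptions on $\cH$ allow the learner to be Borel in $\bX$?
\end{itemize}

\end{document}
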